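\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\def\proof{\noindent\textbf{Proof:~}}
\def\qed{\mbox{}\hfill$\Box$\medskip}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\R{\mathbb R}
\def\X{\mathbf X}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\title{An explicit estimator for Barndorff-Nielsen and Shephard models\\ with unobserved variance and arbitrary tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We construct an explicit estimator for the Barndorff-Nielsen and Shephard model, with risk premium and leverage, that uses only logarithmic returns on a grid of fixed width. The variance is not observed and the driving subordinator is unspecified.

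For the mean reversion rate, the drift, the risk premium and the leverage, the estimator is strongly consistent and asymptotically normal at rate $\sqrt n$, with a nonsingular covariance matrix. This holds whenever the variance process is stationary and not constant, without any moment assumption.

For the mean and variance of the stationary law, two moments give consistency and four give joint asymptotic normality of all six estimates. The fourth moment cannot be dispensed with, even under continuous observation of prices and variance. The corresponding theorems of Hubalek and Posedel require an observed variance with moments of all orders.
\end{abstract}

\subsubsection*{KEYWORDS:}
Latent stochastic volatility, leverage, heavy tails, empirical characteristic function, semiparametric estimation

\section{Introduction}
The stochastic volatility models of Barndorff-Nielsen and Shephard \cite{BNS}, BNS models for short, describe the variance of an asset by an Ornstein--Uhlenbeck process driven by a subordinator. Their parameters are the mean reversion rate $\lambda$, the drift $\mu$, the risk premium $\beta$, the leverage $\rho$ and the law of the subordinator. That law determines the mean $\zeta$ and the variance $\eta$ of the stationary distribution.

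Hubalek and Posedel \cite{HP} found an explicit estimator of $(\lambda,\zeta,\eta,\mu,\beta,\rho)$ and proved that it is consistent and asymptotically normal. They assume that the instantaneous variance is observed along with the returns and that all its moments are finite. They single out the first assumption as the main obstacle to applications, and in \cite{HP2} they replace the variance by a multiple of the trading volume. When the variance is observed, $\lambda$ can also be estimated from the smallest ratio of consecutive values, see \cite{JMV,BDY}.

There are two main lines of asymptotic theory based on returns alone. The first uses moments. Yang, Wu, Zheng and Hu \cite{YWZH} obtained closed-form, asymptotically normal estimators for a class of Ornstein--Uhlenbeck volatility models, and \cite{WYH} treats further affine models. These are the closest predecessors of our result, and by their nature they need returns with sufficiently many moments. The same is true of the semiparametric moment estimators for superpositions in \cite{STW,CS}. In \cite{STW} drift and leverage are excluded, and the authors remark that leverage seems inaccessible to their approach. The second line fits the joint characteristic function of several returns, see \cite{JK} and, for BNS models, \cite{TLB}. It requires a parametric model for the variance and a numerical minimization.

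This paper makes three contributions. First, we express $(\lambda,\mu,\beta,\rho)$ explicitly through the law of finitely many returns. The formula is the same for all subordinators and has no exceptional parameter values. Secondly, we prove that its empirical version is strongly consistent and asymptotically normal under no condition beyond the existence of a nonconstant stationary variance process. Thirdly, we obtain both conclusions for all six parameters, under two and four moments respectively, and show that four is the right number. Thus Theorems~\ref{th1} and~\ref{th2} below dispense with both assumptions of \cite{HP}. We know of no earlier $\sqrt n$-consistent estimator from returns that needs neither moments nor a parametric subordinator.

Our starting point is the well-known affine form of the conditional characteristic function \cite{DPS,NV}. It implies that multiplying by a complex exponential of future returns tilts the present by $e^{-wV}$, where $V$ is the present variance. Under the tilt a return has cumulants of all orders, however heavy its tails are. We eliminate the subordinator from these cumulants and are left with linear equations. The limit theory uses Gordin's martingale approximation \cite{Gor} and the splitting technique for Markov chains \cite{Num}.

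Section~\ref{model} fixes the model. In Section~\ref{main} we derive and solve the estimating equations and prove the two theorems. Section~\ref{sharp} deals with the necessity of the fourth moment, and Section~\ref{further} with variants and limitations. Moment formulas are collected in Appendix~\ref{appA}, and the martingale approximation is in Appendix~\ref{appB}.

\section{The model\label{model}}
\subsection{The continuous time model}
Let $W$ be a Brownian motion and $Z$ an independent subordinator, both indexed by $\R$. We write $E[e^{-wZ(1)}]=e^{-\phi(w)}$, where
\[
\phi(w)=\mathsf d\,w+\int_0^\infty(1-e^{-wx})\,\nu(dx),\qquad \mathsf d\ge0,\quad \re w\ge0 .
\]
The following assumption is in force throughout.
\begin{assumption}\label{ass}
We have $\nu\ne0$ and $\int_1^\infty\log x\,\nu(dx)<\infty$.
\end{assumption}
It says exactly that the stationary process $V$ below exists and is not constant \cite[Section~17]{Sato}. For $\lambda>0$ and real $\mu,\beta,\rho$ the model is
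\[
V(t)=\int_{-\infty}^te^{-\lambda(t-r)}dZ(\lambda r),\qquad
dX(t)=(\mu+\beta V(t))dt+\sqrt{V(t-)}\,dW(t)+\rho\,dZ(\lambda t).
\]
We have $E[e^{-wV(0)}]=e^{-\psi(w)}$, where for $\re w>0$
\begin{equation}\label{chi}
\chi(w):=\psi'(w)=\frac{\phi(w)}w=\mathsf d+\int_0^\infty e^{-wx}\nu((x,\infty))\,dx .
\end{equation}
Put $\vartheta=(\lambda,\mu,\beta,\rho)$. If $E[V(0)^2]<\infty$, put also $\zeta=E[V(0)]$, $\eta=\Var[V(0)]$ and $\theta=(\lambda,\zeta,\eta,\mu,\beta,\rho)$. In that case $E[Z(1)]=\zeta$ and $\Var[Z(1)]=\int x^2\nu(dx)=2\eta$.

\subsection{Discrete observations}
Fix $\Delta>0$ and let
\[
\gamma=e^{-\lambda\Delta},\qquad \epsilon_r=(1-e^{-\lambda r})/\lambda,\qquad \epsilon=\epsilon_\Delta .
\]
In the notation of \cite{HP}, $V_k=V(k\Delta)$, and $X_k,Y_k,Z_k$ are the increments of $X(t)$, $\int^tV(r)dr$ and $Z(\lambda t)$ over $((k-1)\Delta,k\Delta]$. Then
\begin{equation}\label{disc}
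V_k=\gamma V_{k-1}+U_k,\qquad Y_k=\epsilon V_{k-1}+S_k,\qquad X_k=\mu\Delta+\beta Y_k+\rho Z_k+\sqrt{Y_k}\,W_k,
\end{equation}
where
\[
U_k=\int_{(k-1)\Delta}^{k\Delta}e^{-\lambda(k\Delta-t)}dZ(\lambda t),\qquad
S_k=\int_{(k-1)\Delta}^{k\Delta}\epsilon_{k\Delta-t}\,dZ(\lambda t)=\frac{Z_k-U_k}\lambda .
\]
The $W_k$ are iid standard normal and independent of $\G=\sigma(Z)$. Let $\F_k$ be generated by the iid triples $(U_j,Z_j,W_j)$, $j\le k$. Being a moving function of these triples, the sequence $(X_k,V_k)$ is stationary and ergodic. Only the $X_k$ are observed.

Since $Z$ is increasing and $\nu\neq0$, almost surely
\begin{equation}\label{pos}
0<\gamma V_{k-1}\le V_k,\qquad \gamma Z_k\le V_k,\qquad \epsilon V_{k-1}\le Y_k\le\Delta V_k/\gamma .
\end{equation}
Consequently, for every $p>0$,
\begin{equation}\label{Xp}
E[|X_0|^p\mid\G]\le C(1+V_0)^p ,
\end{equation}
and the exponent on the right can be halved if $\beta=\rho=0$. Here and below $C$ is a finite constant that may depend on the model and change from line to line.

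\subsection{Some remarks}
Assumption~\ref{ass} covers the $\Gamma$-OU and IG-OU models. It also covers inverse gamma stationary laws, which have finitely many moments, positive stable laws, which have no mean, and laws with no moment of any positive order. In this generality we cannot rely on geometric mixing, and we never claim that the empirical characteristic function converges at rate $\sqrt n$. We show instead that it converges fast up to a scalar random factor, to which our estimator is insensitive.

\section{The explicit estimator\label{main}}
\subsection{The estimating equations}
Let $m=17$; the reason for this value appears in Lemma~\ref{smooth}. Write $\X_k=(X_k,\dots,X_{k+m})$, and for $t\in\R$, $u\in\R^m$ put
\[
\Phi(t,u)=E\exp\Big(itX_0+i\sum_{j=1}^mu_jX_j+iX_{m+1}\Big).
\]
The last frequency is frozen at $u_{m+1}=1$. Define $c(s)=\beta s+s^2/2$ and
\begin{align}
w(u)&=\epsilon\sum_{j=1}^{m+1}\gamma^{j-1}\big(u_j^2/2-i\beta u_j\big),\label{wu}\\
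\kappa(s,w)&=\mu s+c(s)\chi(w)+\lambda\phi(w)-\lambda\phi(w-\rho s),\nonumber\\
\Lambda(s,w)&=\int_0^\Delta\kappa\big(s,e^{-\lambda r}w-\epsilon_rc(s)\big)\,dr.\label{Lam}
\end{align}
Note that $\re w(u)>0$. The functions $\kappa$ and $\Lambda$ are analytic near every point with $s\in i\R$ and $\re w>0$, and they vanish for $s=0$.

\begin{lemma}\label{tilt}
The function $\Phi$ has no zeros, and $\Phi(t,u)=\Phi(0,u)\exp\Lambda(it,w(u))$.
\end{lemma}
\proof Let $s\in i\R$, $\re w\ge0$ and $w_r=e^{-\lambda r}w-\epsilon_rc(s)$. We integrate out $W_k$ in (\ref{disc}) and apply the exponential formula for integrals with respect to $Z$. This gives
\begin{equation}\label{affine}
E[e^{sX_k-wV_k}\mid\F_{k-1}]=\exp\Big(\mu\Delta s-\lambda\int_0^\Delta\phi(w_r-\rho s)\,dr-w_\Delta V_{k-1}\Big).
\end{equation}
Using this for $k=m+1,\dots,1$ shows that $\Phi(t,u)$ equals $E[e^{itX_0-w(u)V_0}]$ times a nonzero factor that does not depend on $t$. Now let $\re w>0$. Taking expectations in (\ref{affine}) we get
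\[
\frac{E[e^{sX_0-wV_0}]}{E[e^{-wV_0}]}=\exp\Big(\mu\Delta s-\lambda\int_0^\Delta\phi(w_r-\rho s)\,dr+\psi(w)-\psi(w_\Delta)\Big).
\]
Since $dw_r/dr=-\lambda w_r-c(s)$, (\ref{chi}) yields $\psi(w)-\psi(w_\Delta)=\int_0^\Delta(\lambda\phi(w_r)+c(s)\chi(w_r))\,dr$. So the exponent is $\Lambda(s,w)$. \qed

Let $\Lambda_p(w)$ and $\kappa_p(w)$ be the $p$-th derivatives of $\Lambda$ and $\kappa$ in $s$ at $s=0$. By Lemma~\ref{tilt},
\begin{equation}\label{Gam}
\Gamma_p(u):=(-i\partial_t)^p\log\Phi(t,u)\big|_{t=0}=\Lambda_p(w(u)),\qquad p=1,\dots,4 .
\end{equation}
We introduce the operators
\[
D=-\frac d{dw},\qquad N=w\frac d{dw},\qquad A_lf(w)=\int_0^\Delta e^{-l\lambda r}f(e^{-\lambda r}w)\,dr .
\]
The $A_l$ preserve strict positivity, commute with each other and with $N$, and satisfy $D^lA_0=A_lD^l$. Differentiating $\kappa$ gives
\begin{equation}\label{kap}
\kappa_1=\mu+\beta\chi+\lambda\rho\phi',\quad
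\kappa_2=\chi+\lambda\rho^2D\phi',\quad
\kappa_3=\lambda\rho^3D^2\phi',\quad
\kappa_4=\lambda\rho^4D^3\phi' ,
\end{equation}
where $D^j\phi'(w)=\int x^{j+1}e^{-wx}\nu(dx)>0$ for $j\ge1$ and $w>0$.

The first equation determines $\gamma$ and $\beta$. It plays the role that the ratio of successive autocovariances has in moment methods. With $\Gamma=(\Gamma_1,\Gamma_2)$ and $\partial_j=\partial/\partial u_j$, put
\begin{equation}\label{es}
e_0=u_1\partial_2\Gamma,\qquad e_1=u_2\partial_1\Gamma,\qquad e_2=i\partial_2\Gamma,\qquad e_3=-i\partial_1\Gamma .
\end{equation}

\begin{lemma}\label{eq1}
We have $e_0=\gamma e_1+\beta e_2+\gamma\beta e_3$. The functions $e_1,e_2,e_3$ are linearly independent on every open ball in $\R^m$.
\end{lemma}
\proof By (\ref{wu}) and (\ref{Gam}), $e_0,\dots,e_3$ are the products of the vector $\epsilon(\Lambda_1',\Lambda_2')(w(u))$ with the polynomials
\[
\gamma u_1(u_2-i\beta),\qquad u_2(u_1-i\beta),\qquad i\gamma(u_2-i\beta),\qquad -i(u_1-i\beta).
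\]
These satisfy the stated relation, and the last three are linearly independent on every nonempty open set. It remains to see that the vector does not vanish on a whole ball. The image of a ball under $w$ is connected and is not a point. So otherwise the analytic functions $\Lambda_1$ and $\Lambda_2$ would both be constant.

From (\ref{Lam}) we have
\[
\Lambda_1=A_0\kappa_1,\qquad \Lambda_2=A_0\kappa_2+\frac{2\beta}\lambda(A_0-A_1)D\kappa_1 .
\]
If $\Lambda_1$ is constant, then $0=\lambda N\Lambda_1(w)=\kappa_1(w)-\kappa_1(\gamma w)$ for all $w>0$. As $\kappa_1$ has a finite limit at infinity, it is constant. Then $\Lambda_2=A_0\kappa_2$, which is strictly decreasing on $(0,\infty)$ by (\ref{chi}) and (\ref{kap}). \qed

From now on $w$ is real and positive. The next lemma is the central step. Although (\ref{kap}) is of degree four in $\rho$, the subordinator can be eliminated so that only equations linear in $\rho$ remain.

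\begin{lemma}\label{eq2}
We have
\begin{align}
D\kappa_1-\beta D\kappa_2+\beta^2D\kappa_3+\lambda(N+2)\kappa_3&=\rho\big[\lambda(N+2)D\kappa_2-\beta D^2\kappa_1+\beta^2D^2\kappa_2\big],\label{r1}\\
\kappa_4&=\rho\,D\kappa_3,\label{r2}
\end{align}
and
\begin{equation}\label{r3}
\mu=\kappa_1-\big(\beta+\lambda\rho(N+1)\big)\big(\kappa_2-\rho D\kappa_1+\beta\rho D\kappa_2-\beta\kappa_3\big).
\end{equation}
If $\rho=0$, the bracket in (\ref{r1}) is strictly positive. If $\rho\ne0$, then $\rho D\kappa_3$ is strictly positive.
\end{lemma}
\proof Equation (\ref{r2}) and the last assertion are immediate from (\ref{kap}). So are the identities
\[
\rho D\chi=\rho D\kappa_2-\kappa_3,\qquad \kappa_2-\rho D\kappa_1=\chi-\beta\rho D\chi ,
\]
which combine to $\chi=\kappa_2-\rho D\kappa_1+\beta\rho D\kappa_2-\beta\kappa_3$. By (\ref{chi}) we have $\phi'=(N+1)\chi$, and (\ref{r3}) follows. Moreover $D\phi'=(N+2)D\chi$, so that
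\[
D\kappa_1=\beta D\chi+\lambda(N+2)(\rho D\chi).
\]
Insert the expression for $\chi$ in the first term and that for $\rho D\chi$ in the second. This gives (\ref{r1}). For $\rho=0$ the bracket equals $\lambda(N+2)D\chi=\lambda D\phi'>0$. \qed

The returns give access to the $\Lambda_p$, not to the $\kappa_p$. The passage between them becomes a finite computation after smoothing. Let $A=A_0A_1A_2A_3$, and let $A^{(l)}$ be the same product without the factor $A_l$. For $p\ge1$, $j\ge0$ and $p+j\le4$ define
\begin{equation}\label{K}
K_{pj}=p!\,[s^p]\sum_{q=1}^p\ \sum_{\substack{l,l'\ge0\\ l+l'\le p-q}}\frac{(-1)^ls^q}{q!\,l!\,l'!}\Big(\frac{c(s)}\lambda\Big)^{l+l'}A^{(j+l)}D^{j+l+l'}\Lambda_q ,
\end{equation}
where $[s^p]$ extracts the coefficient of $s^p$. For example,
\[
K_{1j}=A^{(j)}D^j\Lambda_1,\qquad K_{2j}=A^{(j)}D^j\Lambda_2+\frac{2\beta}\lambda\big(A^{(j)}-A^{(j+1)}\big)D^{j+1}\Lambda_1 .
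\]
The value $K_{pj}(w)$ involves only $\lambda$, $\beta$ and the functions $\Lambda_q$ on $[\gamma^3w,w]$.

\begin{lemma}\label{eq3}
We have $K_{pj}=AD^j\kappa_p$.
\end{lemma}
\proof We compute with formal power series in $s$. By Taylor's formula, $\mathcal S=\exp(c(s)D/\lambda)$ replaces $w$ by $w-c(s)/\lambda$. Since $e^{-\lambda r}(w-c/\lambda)-\epsilon_rc=e^{-\lambda r}w-c/\lambda$, equation (\ref{Lam}) says that $\mathcal S\Lambda=A_0\mathcal S\kappa$. Now
\[
AD^j\kappa=AD^j\mathcal S^{-1}\mathcal S\kappa=\sum_{l\ge0}\frac{(-c(s)/\lambda)^l}{l!}AD^{j+l}\mathcal S\kappa .
\]
Both $c$ and $\mathcal S\kappa$ vanish at $s=0$, so only $l\le p-1$ contributes to the coefficient of $s^p$. For these $l$ we have $j+l\le3$ and
\[
AD^{j+l}\mathcal S\kappa=A^{(j+l)}D^{j+l}A_0\mathcal S\kappa=A^{(j+l)}D^{j+l}\mathcal S\Lambda .
\]
Expanding $\mathcal S\Lambda$ gives (\ref{K}). \qed

\subsection{The explicit solution}
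We need frequencies at which $w(u)$ is real. Let $u^*\in\R^m$ have all entries equal to $-\gamma^m/\sum_{j=1}^m\gamma^{j-1}$. Let $\mathbf e_j$ denote the unit vectors. Apply the Gram--Schmidt procedure to $\mathbf e_{j+1}-\gamma^j\mathbf e_1$, $1\le j<m$, with respect to the inner product $\frac\epsilon2\sum_j\gamma^{j-1}u_ju_j'$, and collect the results as the columns of an $m\times(m-1)$ matrix $O$. These columns are orthogonal to constant vectors. Hence $u(y)=u^*+Oy$ satisfies
\begin{equation}\label{real}
w(u(y))=w_*+|y|^2\quad(y\in\R^{m-1}),\qquad 0<w_*:=w(u^*)\le\epsilon\gamma^m<\gamma^3\Delta .
\end{equation}
The objects $u^*$, $O$ and $w_*$ depend only on $\gamma$, and do so smoothly.

Fix two $C^\infty$ probability densities: $g_0$ on $\R^m$ with compact support, and $g$ on $\R$ with support in $[\Delta,2\Delta]$. Write
\[
(e,e')=\re\int e(u)\cdot\overline{e'(u)}\,g_0(u)\,du,\qquad \langle f\rangle=\int f(w)g(w)\,dw .
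\]
Given a sufficiently smooth complex function $\Psi(t,u)$, we form $\Gamma_p=(-i\partial_t)^p\log\Psi|_{t=0}$ and the functions (\ref{es}). We then compute a vector $T(\Psi)=(\lambda,\mu,\beta,\rho)$ in three steps. Each step uses the values computed before it.
\begin{enumerate}
\item Let $\gamma$ and $\beta$ be the first two entries of
\[
\big[(e_j,e_l)\big]_{j,l=1,2,3}^{-1}\ \big[(e_l,e_0)\big]_{l=1,2,3},
\]
and put $\lambda=-\Delta^{-1}\log\gamma$.
\item For $\gamma^3\Delta\le w\le2\Delta$ let $\Lambda_p(w)$ be the average of $\re\Gamma_p(u(y))$ over the sphere $|y|^2=w-w_*$. Define $K_{pj}$ by (\ref{K}) and put
\begin{align*}
a_1&=\langle\lambda(N+2)K_{21}-\beta K_{12}+\beta^2K_{22}\rangle,& a_2&=\langle K_{31}\rangle,\\
b_1&=\langle K_{11}-\beta K_{21}+\beta^2K_{31}+\lambda(N+2)K_{30}\rangle,& b_2&=\langle K_{40}\rangle .
\end{align*}
Inside $\langle\cdot\rangle$ all derivatives are moved to the weight by integration by parts.
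\item Put
\[
\rho=\frac{a_1b_1+a_2b_2}{a_1^2+a_2^2},\qquad
\mu=\frac{\big\langle K_{10}-(\beta+\lambda\rho(N+1))(K_{20}-\rho K_{11}+\beta\rho K_{21}-\beta K_{30})\big\rangle}{\langle A1\rangle}.
\]
\end{enumerate}
We call $T(\Psi)$ well defined if $\Psi$ has no zero at the frequencies used, the matrix in step~1 is invertible, $0<\gamma<1$, and $a_1^2+a_2^2>0$. Observe that $T(\Psi)$ depends on $\Psi$ only through $\Psi(t,u)/\Psi(0,u)$.

\begin{proposition}\label{ident}
In every BNS model $T(\Phi)$ is well defined and equals $\vartheta$.
\end{proposition}
\proof By Lemmas~\ref{tilt} and~\ref{eq1}, step~1 returns the true $\gamma$ and $\beta$. By (\ref{Gam}) and (\ref{real}), step~2 returns the true $\Lambda_p$. Apply $\langle A\,\cdot\,\rangle$ to the identities of Lemma~\ref{eq2} and use Lemma~\ref{eq3}. We obtain $b_1=\rho a_1$, $b_2=\rho a_2$ and the formula for $\mu$. The positivity assertions of Lemma~\ref{eq2} give $a_1>0$ if $\rho=0$, and $a_2\ne0$ if $\rho\ne0$. \qed

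From the returns $X_1,\dots,X_{n+m+1}$ we form
\begin{equation}\label{emp}
\hat\Phi_n(\xi)=\frac1n\sum_{k=1}^n\exp\big(i\xi\cdot\X_k+iX_{k+m+1}\big)1_{\{|\X_k|\le R_n\}},\qquad \xi=(t,u),\quad R_n=(\log n)^2 .
\end{equation}
The estimator of $\vartheta$ is
\[
\hat\vartheta_n=(\lambda_n,\mu_n,\beta_n,\rho_n)=T(\hat\Phi_n).
\]

We turn to $\zeta$ and $\eta$. Let $Q_k=(X_{k+2}-\gamma X_{k+1})^2$. This familiar quasi-difference removes the term proportional to $V_k$, which keeps the moment requirements low. Suppose $E[V_0^2]<\infty$ and put $v=\beta^2\epsilon^2+2\lambda\int_0^\Delta(\beta\epsilon_r+\rho)^2dr$. We show in Appendix~\ref{appA} that
\begin{equation}\label{mom1}
\begin{aligned}
E[X_0]-\mu\Delta&=\Delta(\beta+\lambda\rho)\zeta,\\
\Var[X_0]&=\Delta\zeta+v\eta,\\
\Cov(X_0,Q_0)&=\epsilon^2\gamma(1+\gamma)(\beta+2\lambda\rho)\eta ,
\end{aligned}
\end{equation}
and that for $\beta=\rho=0$
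\begin{equation}\label{mom2}
\Var[X_0]=\Delta\zeta,\qquad \Cov\big((X_0-E[X_0])^2,Q_0\big)=\epsilon^2\gamma(1+\gamma)\eta .
\end{equation}
As a linear system in $(\zeta,\eta)$, (\ref{mom1}) has rank two whenever $(\beta,\rho)\ne(0,0)$. Indeed, if $\beta+2\lambda\rho\ne0$, the last two rows are independent. Otherwise $\beta+\lambda\rho\ne0$ and $v>0$, so the first two are.

In these equations, and in $Q_k$, we replace $\vartheta$ by $\hat\vartheta_n$, and we replace moments by sample moments over $k=1,\dots,n$. If $|\beta_n|+|\rho_n|>n^{-1/4}$, let $(\zeta_n,\eta_n)$ be the least squares solution of (\ref{mom1}). Otherwise let it be the solution of (\ref{mom2}). Put $\hat\theta_n=(\lambda_n,\zeta_n,\eta_n,\mu_n,\beta_n,\rho_n)$. Any estimate that is not well defined is set to zero.

\subsection{Consistency}
The frozen frequency takes the place of a moment assumption.
\begin{lemma}\label{damp}
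Let $J=E[e^{iX_{m+1}}\mid\F_m]$. There are $\delta,a>0$ such that
\[
E\big[e^{\delta|\X_0|}|J|\ \big|\ \F_{-1}\big]\le Ce^{-aV_{-1}} .
\]
In particular $\Phi$ is $C^\infty$, and each derivative of $E[\hat\Phi_n]-\Phi$ is $O(e^{-\delta R_n/2})$ uniformly on $\R^{m+1}$.
\end{lemma}
\proof Integrating out $W_{m+1}$ and using (\ref{pos}) gives $|J|\le e^{-\epsilon V_m/2}$. Given $\G\vee\F_{-1}$, the returns $X_0,\dots,X_m$ are independent and Gaussian. By (\ref{pos}) their absolute means and their variances are at most $C(1+V_m)$. So for $\delta\le1$ the conditional expectation of $e^{\delta|\X_0|}$ is at most $Ce^{C\delta V_m}$, with $C$ independent of $\delta$. Choose $\delta$ with $C\delta\le\epsilon/4$, and use $V_m\ge\gamma^{m+1}V_{-1}$.

The remaining assertions follow by differentiating $\Phi(\xi)=E[e^{i\xi\cdot\X_0}J]$ and $\Phi(\xi)-E[\hat\Phi_n(\xi)]=E[e^{i\xi\cdot\X_0}J1_{\{|\X_0|>R_n\}}]$ under the expectation. \qed

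The scalar factor announced in Section~\ref{model} is
\[
\tau_n=\frac1{nE[e^{-aV_0}]}\sum_{k=1}^ne^{-aV_{k-1}} .
\]
It is used only in the proofs. By the ergodic theorem $\tau_n\to1$ almost surely. For a function $H$ on $\R^{m+1}$ write $[H]=\sup_xe^{-\delta|x|}|H(x)|$.

\begin{lemma}\label{key}
Let $q\ge2$, $[H]<\infty$ and $F_k=H(\X_k)e^{iX_{k+m+1}}\in L^q$. Then $|E[F_k\mid\F_{k-1}]|\le C[H]e^{-aV_{k-1}}$ and
\[
\Big\|\frac1n\sum_{k=1}^nF_k-\tau_nE[F_0]\Big\|_q\le\frac{C_q}{\sqrt n}\big(\|F_0\|_q+[H]\big).
\]
\end{lemma}
\proof The first bound follows from Lemma~\ref{damp} after conditioning on $\F_{k+m}$. The variable $F_k-E[F_0]e^{-aV_{k-1}}/E[e^{-aV_0}]$ is centred, and its conditional mean is a function of $V_{k-1}$ obeying a bound of the same form. Apply Lemmas~\ref{poisson} and~\ref{gordin} of Appendix~\ref{appB} to its real and imaginary parts. \qed

Let $\Xi\subset\R^{m+1}$ be a closed ball whose interior contains the support of $g_0$, placed in the hyperplane $t=0$, and all points $(0,u(y))$ with $|y|^2\le2\Delta$. The same then holds for all $\gamma$ near the true value. Let $\mathbb B$ be the space of complex $C^7$ functions on $\Xi$, regarded as a real Banach space.

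\begin{lemma}\label{rate}
Almost surely $\|\hat\Phi_n/\tau_n-\Phi\|_{\mathbb B}=O(n^{-2/5})$.
\end{lemma}
\proof Apply Lemma~\ref{key} with $q=20$ to $H(x)=x^\alpha e^{i\xi\cdot x}1_{\{|x|\le R_n\}}$, for all multi-indices $|\alpha|\le8$, and integrate over $\xi\in\Xi$. Since $20>m+1$, the Sobolev space $W^{8,20}(\Xi)$ embeds into $\mathbb B$. Hence
\[
E\big\|\hat\Phi_n-\tau_nE[\hat\Phi_n]\big\|_{\mathbb B}^{20}\le C(1+R_n)^{160}n^{-10}.
\]
The probability that this norm exceeds $n^{-2/5}$ is therefore at most $C(1+R_n)^{160}n^{-2}$, which is summable. The Borel--Cantelli lemma and the bias bound of Lemma~\ref{damp} finish the proof. \qed

\begin{lemma}\label{smooth}
The map $T$ is well defined and twice continuously differentiable on a neighbourhood of $\Phi$ in $\mathbb B$. There are finite $\mathbb C^4$-valued measures $\sigma_0,\dots,\sigma_4$ on $\R^m$ with
\begin{equation}\label{deriv}
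T'(\Phi)\Psi=\re\sum_{p=0}^4\int(-i\partial_t)^p\Psi(0,u)\,\sigma_p(du).
\end{equation}
The function $H_*(x_0,x')=\sum_px_0^p\int e^{iu\cdot x'}\sigma_p(du)$ on $\R\times\R^m$ satisfies $[H_*]<\infty$ and $E|H_*(\X_0)|^2<\infty$.
\end{lemma}
\proof As $\Phi$ has no zeros, $\Psi\mapsto\Gamma_p$ is a smooth map from a neighbourhood of $\Phi$ into the $C^3$ functions. Its derivative at $\Phi$ in the direction $\Psi$ is $(-i\partial_t)^p(\Psi/\Phi)|_{t=0}$. Thus step~1 is smooth.

By transposing the operators, every bracket in steps~2 and~3 becomes a linear combination, with coefficients smooth in the parameters, of integrals $\int g^*(w,\gamma)\Lambda_p(w)\,dw$. Here $g^*$ is smooth and vanishes for $w\notin[\gamma^3\Delta,2\Delta]$. In polar coordinates such an integral is a constant times
\[
\re\int_{\R^{m-1}}g^*(w_*+|y|^2,\gamma)\,|y|^{3-m}\,\Gamma_p(u^*+Oy)\,dy .
\]
By (\ref{real}) the weight vanishes near $y=0$, so it is smooth with compact support. The integral is therefore a $C^2$ function of $(\gamma,\Gamma_p)\in(0,1)\times C^3$ near the true point. With Proposition~\ref{ident} this proves the first assertion.

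We now apply the chain rule, and remove the $u$-derivatives of $\Psi$ coming from step~1 by integration by parts. Each component of $T'(\Phi)\Psi$ is then the real part of a finite sum of terms
\[
\int_{\R^m}h(u)\,\partial_t^p\Psi(0,u)\,du\qquad\text{and}\qquad\int_{\R^{m-1}}h(y)\,\partial_t^p\Psi(0,u^*+Oy)\,dy,\qquad p\le4 .
\]
The weights $h$ are compactly supported, and they are $C^\infty$ because $\Phi$ is. This proves (\ref{deriv}). The Fourier transforms of the weights decrease rapidly, so
\[
|H_*(x_0,x')|\le C(1+|x_0|)^4(1+|O^\top x'|)^{-m},
\]
and in particular $[H_*]<\infty$.

Given $\G$, the vector $O^\top(X_1,\dots,X_m)^\top$ is Gaussian and independent of $X_0$. Its covariance matrix is $O^\top\mathrm{diag}(Y_j)O$. Since $O$ has full rank and $Y_j\ge\epsilon\gamma^{j-1}V_0$, its conditional density is bounded by $CV_0^{-(m-1)/2}$. The function $(1+|y|)^{-2m}$ is bounded and integrable on $\R^{m-1}$. Together with (\ref{Xp}) this yields
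\begin{equation}\label{m17}
E\big[|H_*(\X_0)|^2\mid\G\big]\le C(1+V_0)^{8-(m-1)/2},
\end{equation}
and for $m=17$ the exponent is zero. \qed

\begin{theorem}\label{th1}
Under Assumption~\ref{ass}, almost surely $\hat\vartheta_n$ is well defined for all large $n$, and $\hat\vartheta_n-\vartheta=O(n^{-2/5})$. If $E[V_0^2]<\infty$, then $\hat\theta_n\to\theta$ almost surely.
\end{theorem}
\proof We have $\hat\vartheta_n=T(\hat\Phi_n/\tau_n)$. The first assertion thus follows from Proposition~\ref{ident} and Lemmas~\ref{rate} and~\ref{smooth}. It implies that, almost surely for all large $n$, we use (\ref{mom2}) if $\beta=\rho=0$ and (\ref{mom1}) otherwise. It remains to show that the sample moments in the relevant system converge.

If $\beta=\rho=0$, then $E[X_0^4]<\infty$ by the remark after (\ref{Xp}), and the ergodic theorem applies to every monomial that occurs. Otherwise $E[X_0^2]<\infty$, and only the average of $X_kQ_k$ needs attention. By Lemma~\ref{moments} we have $E[|X_0|Q_0]<\infty$, so this average converges when the true $\gamma$ is used. Let $B_n=n^{-1}\sum_k|X_k|X_{k+1}^2$. Subadditivity, H\"older's inequality and the ergodic theorem give
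\[
(nB_n)^{2/3}\le\sum_{k=1}^n(|X_k|X_{k+1}^2)^{2/3}=O(n),
\]
so $B_n=O(n^{1/2})$. By the Cauchy--Schwarz inequality, replacing $\gamma$ by $\gamma_n=e^{-\lambda_n\Delta}$ changes the average by at most
\[
2|\gamma_n-\gamma|\,B_n^{1/2}\Big(\frac1n\sum_{k=1}^n|X_k|Q_k\Big)^{1/2}+(\gamma_n-\gamma)^2B_n=O(n^{-3/20}).
\]
\qed

\subsection{Asymptotic normality}
Put $f_k=\re\big(H_*(\X_k)e^{iX_{k+m+1}}\big)$. By Lemma~\ref{smooth} this is a square integrable vector in $\R^4$.

\begin{proposition}\label{linear}
We have $E[f_0]=0$ and
\[
\sqrt n(\hat\vartheta_n-\vartheta)=\frac1{\sqrt n}\sum_{k=1}^nf_k+o_P(1).
\]
\end{proposition}
\proof As $T$ is invariant under multiplication by positive constants, $T'(\Phi)\Phi=0$. Taylor's formula and Lemma~\ref{rate} therefore give, almost surely,
\[
\hat\vartheta_n-\vartheta=\tau_n^{-1}T'(\Phi)\hat\Phi_n+O(n^{-4/5}).
\]
By (\ref{emp}) and (\ref{deriv}), $T'(\Phi)\hat\Phi_n=n^{-1}\sum_kf_k1_{\{|\X_k|\le R_n\}}$. Taking expectations and using Lemma~\ref{damp}, we find $E[f_0]=\lim T'(\Phi)E[\hat\Phi_n]=T'(\Phi)\Phi=0$.

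Let $H_n(x)=H_*(x)1_{\{|x|>R_n\}}$. Then $\|H_n(\X_0)\|_2\to0$, and $[H_n]=O(e^{-\delta R_n/2})=o(n^{-1/2})$ because $H_*$ grows polynomially. The two bounds of Lemma~\ref{key} with $q=2$ show that $n^{-1/2}\sum_kf_k1_{\{|\X_k|>R_n\}}\to0$ in probability. Applied to $H_*$, the same lemma shows that $n^{-1/2}\sum_kf_k$ is bounded in $L^2$. Hence the factor $\tau_n^{-1}$ can be dropped. \qed

\begin{theorem}\label{th2}
Under Assumption~\ref{ass}, for all $\lambda>0$ and all real $\mu,\beta,\rho$,
\[
\sqrt n(\hat\vartheta_n-\vartheta)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\Sigma),\qquad
\Sigma=\lim_{n\to\infty}\frac1n\Cov\Big(\sum_{k=1}^nf_k\Big),
\]
and $\Sigma$ is finite and positive definite. If moreover $E[V_0^4]<\infty$, then $\sqrt n(\hat\theta_n-\theta)$ converges in law to a centred normal vector in $\R^6$.
\end{theorem}
\proof \emph{The four parameters.} By Lemmas~\ref{key} and~\ref{poisson}, Lemma~\ref{gordin} applies to $(f_k)$. Together with Proposition~\ref{linear} it gives the convergence, with $\Sigma=E[M_0M_0^\top]$ for the martingale differences $M_k$ in (\ref{mart}).

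\emph{Positive definiteness.} Suppose $\alpha^\top\Sigma\alpha=0$ for some $\alpha\in\R^4$. Then $\alpha^\top M_{m+1}=0$, that is,
\[
\alpha^\top f_0=\alpha^\top G_m-\alpha^\top G_{m+1}\qquad\text{almost surely.}
\]
By the Markov property $G_k$ is a function of $(X_{k-m},\dots,X_k,V_k)$. Given $\G$, the vector $(X_0,\dots,X_{m+1})$ has a strictly positive density. So the smooth function $\re(e^{iz}\alpha^\top H_*(x_0,x'))$ agrees almost everywhere with the sum of a function free of $z$ and a function free of $x_0$. Its mixed second differences in $(x_0,z)$ then vanish almost everywhere, and by continuity everywhere. It follows that $\alpha^\top H_*$ does not depend on $x_0$, so $\alpha^\top\sigma_p=0$ for $p\ge1$. By (\ref{deriv}), $\alpha^\top T'(\Phi)$ annihilates every $\Psi$ that vanishes for $t=0$.

Now keep $\phi$ fixed and let $\vartheta'$ vary near $\vartheta$. Indicating the dependence on the parameter by a subscript, put
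\[
\Psi_{\vartheta'}(t,u)=\Phi(0,u)\exp\Lambda_{\vartheta'}(it,w_{\vartheta'}(u)).
\]
This is a smooth map into $\mathbb B$, since the arguments of $\phi$ and $\chi$ stay in a compact subset of the open right half plane. We have $\Psi_\vartheta=\Phi$, the derivatives in $\vartheta'$ vanish for $t=0$, and $T(\Psi_{\vartheta'})=\vartheta'$ by Proposition~\ref{ident}. Differentiating $\alpha^\top T(\Psi_{\vartheta'})=\alpha^\top\vartheta'$ at $\vartheta$ gives $\alpha=0$.

\emph{All six parameters.} Let $E[V_0^4]<\infty$. Let $F_k$ be the centred version of $(X_k,X_k^2,Q_k,X_kQ_k)$, with the further entry $X_k^2Q_k$ if $\beta=\rho=0$. As in Theorem~\ref{th1}, the correct system is eventually used. So $(\zeta_n,\eta_n)$ is a smooth function of $\hat\vartheta_n$ and of the sample means of these entries, computed with $\gamma_n$ in place of $\gamma$. Those means are polynomials in $\gamma_n-\gamma$. Their coefficients converge almost surely, because $E[X_0^4]<\infty$.

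By Lemma~\ref{moments}, $F_k\in L^2$, and the entries of $E[F_k\mid\F_{k-1}]$ are centred polynomials of degree at most two in $V_{k-1}$. On the space of such polynomials the transition operator $P$ of $(V_k)$ has the eigenvalues $\gamma$ and $\gamma^2$, so $I-P$ is invertible there. Therefore Lemma~\ref{gordin} applies to the joint vector $(f_k,F_k)$. By Proposition~\ref{linear} and the delta method, $\sqrt n(\hat\theta_n-\theta)$ is a fixed linear function of $n^{-1/2}\sum_k(f_k,F_k)$, up to $o_P(1)$. \qed

\section{The role of the fourth moment\label{sharp}}
A two-point argument in the manner of Le Cam shows that $\eta$ cannot be estimated at rate $\sqrt n$, locally uniformly, without the fourth moment. Observing the variance does not help.

\begin{proposition}
Suppose $E[V_0^2]<\infty=E[V_0^4]$. There are L\'evy measures $\nu_n$, with finite stationary variances $\eta^{(n)}$, such that $\sqrt n(\eta^{(n)}-\eta)\to\infty$, while the total variation distance between the laws of $(X(t)-X(0),V(t))_{0\le t\le n\Delta}$ under $\nu_n$ and under $\nu$ tends to zero. Hence no estimator of the stationary variance has error $O_P(n^{-1/2})$ both under $\nu$ and along $(\nu_n)$.
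\end{proposition}
\proof By (\ref{chi}) the L\'evy measure of $V_0$ has density $\nu((x,\infty))/x$. An infinitely divisible law has a fourth moment if its L\'evy measure has one at infinity \cite[Theorem~25.3]{Sato}. So $I_n=\int_{(0,n]}x^4\nu(dx)\to\infty$. For large $n$ put
\[
t_n=n^{-1/2}I_n^{-3/4},\qquad\nu_n(dx)=(1+t_nx^21_{\{x\le n\}})\,\nu(dx),
\]
and keep $\vartheta$ and $\mathsf d$ fixed. Then $\sqrt n(\eta^{(n)}-\eta)=I_n^{1/4}/2\to\infty$.

The observation is a fixed function of three independent objects: $W$, the Poisson measure of the jumps in $(0,n\Delta]$, and $V_0$. The likelihood ratio of the two Poisson measures has second moment $\exp(\lambda n\Delta t_n^2I_n)\to1$, so their distance tends to zero. Under $\nu_n$ the initial value is distributed as $V_0+V'$, with $V'\ge0$ independent of $V_0$ and
\[
E[V']=t_n\int_{(0,n]}x^3\nu(dx)\le t_n(2\eta I_n)^{1/2}\to0 .
\]
A nondegenerate self-decomposable law has a density \cite[Theorem~27.13]{Sato}, and translation is continuous in $L^1$. So the distance between the initial laws tends to zero as well. \qed

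\section{Further developments\label{further}}
\subsection{Shorter blocks}
The value $m=17$ was needed only in (\ref{m17}), and elsewhere $4\le m\le17$ suffices. Both theorems therefore hold for any such $m$ if in addition $E[V_0^{(17-m)/2}]<\infty$. Under the moment assumption of \cite{HP} one may take $m=4$, that is, blocks of six returns.

\subsection{Confidence intervals}
We do not have a closed form for $\Sigma$, but the batching device of \cite{IM} makes it unnecessary. Split the sample into a fixed number $q\ge2$ of consecutive batches of equal length, and compute the estimator on each. By Proposition~\ref{linear} and the functional limit in Lemma~\ref{gordin}, the $q$ estimates are asymptotically independent and identically normal. Since $\Sigma$ is positive definite, the $t$-statistic for each component of $\vartheta$ converges to Student's law with $q-1$ degrees of freedom.

\subsection{Efficiency and finite samples}
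We make no claim of efficiency and have not studied finite samples. The estimator requires numerical integration, and its variance may be large. The weights $g_0,g$ and the frozen frequency were chosen for convenience. As in \cite{HP}, the limit theorems are pointwise in the parameter. In particular we do not claim that the convergence of $(\zeta_n,\eta_n)$ is uniform near $\beta=\rho=0$, where the estimator switches between two systems. The estimator $\hat\vartheta_n$ involves no such switch.

\appendix
\section{Moment calculations\label{appA}}
\begin{lemma}\label{moments}
Consider $X_0$, $X_0^2$, $Q_0$, $X_0Q_0$ and, if $\beta=\rho=0$, also $X_0^2Q_0$. If $E[V_0^2]<\infty$, these variables are integrable, their conditional means given $\F_{-1}$ are polynomials of degree at most two in $V_{-1}$, and (\ref{mom1}) and (\ref{mom2}) hold. If $E[V_0^4]<\infty$, they are square integrable.
\end{lemma}
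\proof By (\ref{disc}), $X_2-\gamma X_1=B+\sqrt{Y_2}W_2-\gamma\sqrt{Y_1}W_1$, where
\[
B=(1-\gamma)\mu\Delta+\beta(\epsilon U_1+S_2-\gamma S_1)+\rho(Z_2-\gamma Z_1).
\]
The variable $B$ is independent of $\F_0$, and by (\ref{pos}) it has every moment that $V_0$ has. Hence
\begin{equation}\label{Q}
E[Q_0\mid\F_0]=E[B^2]+E[Y_2+\gamma^2Y_1\mid\F_0]=\mathrm{const}+\epsilon\gamma(1+\gamma)V_0 ,
\end{equation}
and $E[Q_0^2\mid\F_0]\le C(1+V_0)^2$ if $E[V_0^4]<\infty$. All integrability claims now follow from (\ref{Xp}) and the remark after it.

Replace $Q_0$ by (\ref{Q}) and integrate out $W_0$. Each variable in the list becomes a polynomial of degree at most two in $(Y_0,Z_0,V_0)$. By (\ref{disc}) this proves the claim on conditional means.

Finally,
\[
\beta Y_0+\rho Z_0=\beta\epsilon V_{-1}+\int_{-\Delta}^0(\beta\epsilon_{-t}+\rho)\,dZ(\lambda t),\qquad V_0=\gamma V_{-1}+\int_{-\Delta}^0e^{\lambda t}dZ(\lambda t).
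\]
The first variable has mean $\Delta(\beta+\lambda\rho)\zeta$ and variance $v\eta$. As $E[Y_0]=\Delta\zeta$, this gives the formulas for $E[X_0]$ and $\Var[X_0]$. Using $\int_0^\Delta\epsilon_re^{-\lambda r}dr=\epsilon^2/2$ and $\gamma+\lambda\epsilon=1$, we get
\[
\Cov(\beta Y_0+\rho Z_0,V_0)=\beta\epsilon\gamma\eta+2\lambda\eta(\beta\epsilon^2/2+\rho\epsilon)=\epsilon(\beta+2\lambda\rho)\eta .
\]
This equals $\Cov(X_0,V_0)$, and the same computation gives $\Cov(Y_0,V_0)=\epsilon\eta$. If $\beta=\rho=0$, then $(X_0-E[X_0])^2=Y_0W_0^2$. The two covariances with $Q_0$ now follow from (\ref{Q}). \qed

\section{Martingale approximation without moments\label{appB}}
Let $P$ be the transition kernel of $(V_k)$ on $[0,\infty)$ and $\pi$ its stationary law. The first lemma says in essence that $e^{-av}$ is a special function in the sense of Neveu, see \cite{Num}. We include a direct proof.

\begin{lemma}\label{poisson}
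For each $a>0$ there is $C$ with the following property. If $h$ is measurable, $|h(v)|\le e^{-av}$ and $\int h\,d\pi=0$, then $h=\hat h-P\hat h$ for some $\hat h$ with $\sup|\hat h|\le C$.
\end{lemma}
\proof \emph{A minorization.} Choose $0<x_-<x_+$ with $\gamma x_+<x_-$ and $\nu([x_-,x_+])>0$. With positive probability exactly one jump with size in $[x_-,x_+]$ occurs during $(0,\Delta]$. Given its size $x$, its contribution to $U_1$ has density $1/(\lambda\Delta y)$ on $[\gamma x,x]$, an interval containing $[\gamma x_+,x_-]$. The rest of $U_1$ is independent of these jumps, and with positive probability it lies in some interval of half the length of $[\gamma x_+,x_-]$. So the law of $U_1$ dominates a positive multiple of Lebesgue measure on an interval. Consequently there are a short open interval $B$ with $\pi(B)>0$ and a nonzero measure $\varpi$ such that $P(v,\cdot)\ge\varpi$ for all $v\in B$. Define the substochastic kernel
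\[
\tilde P(v,\cdot)=P(v,\cdot)-1_B(v)\varpi .
\]

\emph{A bounded potential.} Let $\omega(v)=e^{-av}$. Since $P\omega(v)=E[e^{-aU_1}]e^{-a\gamma v}$, there is $r>\sup B$ such that $P\omega\ge2\omega$ on $(r,\infty)$. Hence
\begin{equation}\label{drift}
\omega\le\tilde P\omega-\omega+2\cdot1_{[0,r]} .
\end{equation}
The chain started at $v$ equals the chain started at $0$ plus $\gamma^lv$ at time $l$, and the latter chain converges in law to $\pi$. Apply the portmanteau theorem to an open interval of positive $\pi$-measure with closure in $B$. This gives an $l$ with $\inf_{v\le r}P^l(v,B)>0$. As $\tilde P^{l+1}1\le P^l\tilde P1=1-\varpi([0,\infty))P^l(\cdot,B)$, we get $1_{[0,r]}\le C(1-\tilde P^{l+1}1)$. By telescoping, $\sum_{k\ge0}\tilde P^k1_{[0,r]}\le C(l+1)$. Applying $\tilde P^k$ to (\ref{drift}) and telescoping again, we find
\[
\sum_{k\ge0}\tilde P^k\omega\le1+2C(l+1).
\]

\emph{The solution.} The function $\hat h=\sum_{k\ge0}\tilde P^kh$ obeys the same bound in absolute value, and $\hat h-P\hat h=h-1_B\int\hat h\,d\varpi$. Integrating with respect to $\pi$ shows that $\int\hat h\,d\varpi=0$. \qed

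\begin{lemma}\label{gordin}
Let $q\ge2$ and let $F_k=F(V_{k-1},X_k,\dots,X_{k+m+1})$ be a real random vector in $L^q$. Suppose that $E[F_k\mid\F_{k-1}]=(\hat h-P\hat h)(V_{k-1})$ with $\hat h(V_0)\in L^q$. Put
\begin{equation}\label{mart}
G_k=\sum_{j=k-m}^kE[F_j\mid\F_k]+\hat h(V_k),\qquad M_k=F_{k-m-1}+G_k-G_{k-1}.
\end{equation}
Then
\[
\Big\|\sum_{k=1}^nF_k\Big\|_q\le C_q\sqrt n\big(\|F_0\|_q+\|\hat h(V_0)\|_q\big).
\]
The process $n^{-1/2}\sum_{k\le nt}F_k$ converges in law to a Brownian motion with covariance matrix $E[M_0M_0^\top]=\lim n^{-1}\Cov(\sum_{k=1}^nF_k)$.
\end{lemma}
\proof The variable $M_k$ is $\F_k$-measurable, and
\[
E[M_k\mid\F_{k-1}]=E[F_k\mid\F_{k-1}]+P\hat h(V_{k-1})-\hat h(V_{k-1})=0 .
\]
So $(M_k)$ is a stationary ergodic sequence of martingale differences. The $L^q$ norms of $G_k$ and $M_k$ are at most $C(\|F_0\|_q+\|\hat h(V_0)\|_q)$, and
\[
\sum_{k=1}^nF_k=\sum_{k=m+2}^{n+m+1}M_k+G_{m+1}-G_{n+m+1}.
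\]
Burkholder's inequality gives the bound. Since the $G_k$ are identically distributed and square integrable, $\max_{k\le n}|G_k|=o_P(\sqrt n)$. The rest is the invariance principle of Billingsley and Ibragimov: the normalized partial sums of stationary ergodic square integrable martingale differences converge to a Brownian motion with the covariance of one difference, see \cite{HH}. \qed

\end{document}
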